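\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,bbm,enumitem,hyperref}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\epsmis}{\varepsilon_{\mathrm{mis}}}
\newcommand{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\epsbar}{\bar{\varepsilon}}
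\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{The Long-Run Price of Misspecification in\\ Linear Markov Decision Processes with Bounded Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For misspecified linear Markov decision processes with dimension $d$, horizon $H$, misspecification $\epsmis$, and arbitrary initial states, \citet{vial} gave an algorithm with bounded space whose long-run average regret is $\tilde O(\sqrt d H^2\epsmis)$, up to a chosen tolerance. Known lower bounds do not apply to this quantity, because they concern a fixed number of episodes. We show that with $B$ bits of space, for any $B$ above a fixed polynomial, the optimal long-run average regret is $(H^2+H\sqrt{d/\log B})\,\epsmis$ up to a factor $O(\sqrt{\log d})$. Thus polynomial space suffices to replace the product $\sqrt dH^2$ by the sum $H^2+\sqrt dH$, but the remaining $\sqrt d$ is paid forever, even in contextual bandits. The lower bound is unconditional and covers randomized learners. It uses $Bd$ actions and initial states that react to the learner's memory, and we show that this reaction is necessary. The matching algorithm is deterministic and does not know $\epsmis$.
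\end{abstract}

\section{Introduction}

A linear model of a reinforcement learning problem is rarely exact, so one must ask how much the model's error is magnified in the learner's performance. The standard setting for this question is the misspecified linear Markov decision process (MLMDP) of \citet{jin}. It has $H$ steps per episode, and its rewards and transitions are within $\epsmis$ of linear functions of $d$ known features.

\citet{vial} studied learners that are meant to run indefinitely. Writing $R(K)$ for the regret after $K$ episodes, and allowing arbitrary initial states, they imposed three requirements.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt,topsep=0pt]
\item\label{P1} For inputs $\epstol$ and $\delta$, with probability at least $1-\delta$,
\[
\limsup_{K\to\infty}R(K)/K\le \Phi\cdot\max\{\epsmis,\epstol\},
\]
where $\Phi$ is polynomial in $d$, $H$, and $\log\frac1{\delta\epstol}$. We call $\Phi$ the \emph{amplification}.
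\item\label{P2} Neither the space nor the time per episode grows with $K$.
\item\label{P3} The value of $\epsmis$ is not an input.
\end{enumerate}
Their algorithm \texttt{Sup-LSVI-UCB} meets all three with $\Phi=\tilde O(\sqrt dH^2)$. As evidence that this is the right order, they point to a lower bound and a conjecture of \citet{lattimore}. However, that lower bound hides one good action among finitely many, so it lasts only until the learner has tried them all. It places no constraint on the limit in \ref{P1}.

We determine the best amplification. It turns out to be governed by \ref{P2}: in the long run the factor $\sqrt d$ is caused by limited space, and it is incurred at only one of the $H$ steps. Table \ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Space and amplification. In the third row, $p\in\{1,\dots,d\}$ is an input.}\label{tab}
\begin{tabular}{lll}
\hline
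{\bf Result} & {\bf Space} & {\bf Amplification}\\ \hline
\citet{vial} & $\tilde O(d^3H|\A|/\epstol^2)$ numbers & $\tilde O(\sqrt dH^2)$\\
Theorem \ref{thmUpper}, $p=1$ & $\tilde O(d^2(d+H))$ bits & $O(H^2+\sqrt dH)$\\
Theorem \ref{thmUpper} & $\tilde O(d^{3p+2}H)$ bits & $O(H^2+H\sqrt{d/p})$\\
Theorem \ref{thmLower}, any learner & $B$ bits & $\Omega(H^2+H\sqrt{d/\log(Bd)})$\\
Proposition \ref{propSecret}, secret memory & $\tilde O(dH)$ bits & $O(H^2)$\\ \hline
\end{tabular}
\end{table}

{\bf Contributions:}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf A lower bound that does not expire:} Every learner with $B$ bits has amplification $\Omega(H^2+H\sqrt{d/\log(Bd)})$ (Theorem \ref{thmLower}). This holds even if it is randomized, knows $\epsmis$, has a free clock, and has unlimited computation. For $H=1$, amplification $d^{1/2-\gamma}$ therefore requires $\exp(\Omega(d^{2\gamma}))$ bits. The construction (Section \ref{secHard}) uses the misspecification to make an environment with one good action affect the memory exactly as an environment with many good actions would.
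\item {\bf A matching algorithm:} The algorithm of Section \ref{secAlg} satisfies \ref{P1}--\ref{P3} with amplification $O(H^2+\sqrt dH)$, with no logarithmic factors. Its space is independent of the number of actions and polylogarithmic in $1/\epstol$. Given more space, it follows the lower bound to within $O(\sqrt{\log d})$, down to amplification $O(H^2)$ (Theorem \ref{thmUpper} and Corollary \ref{cor}).
\item {\bf Both caveats are necessary:} The lower bound lets initial states depend on the memory, and the algorithm has an exponentially long burn-in. Section \ref{secOther} shows that neither feature can be removed.
\end{itemize}

\subsection{Related work}

{\bf Upper bounds for MLMDPs:} \citet{jin} obtained a regret term $\tilde O(dH^2\epsmis K)$, which \citet{vial} reduced by $\sqrt d$. \citet{zhang24} refined the latter algorithm and proved constant regret when the suboptimality gap exceeds $\tilde\Omega(\sqrt dH^2\epsmis)$. For contextual bandits, \citet{foster} obtained amplification $O(\sqrt{|\A|})$. \citet{amortila} avoided amplification by the coverage coefficient in online reinforcement learning under a coverability condition, with no limit on space. Their method compares two predictors only where these disagree substantially, and our tests borrow this idea.

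{\bf Lower bounds for misspecification:} The construction from nearly orthogonal features is due to \citet{du}. It was developed for bandits by \citet{vanroy}, \citet{lattimore}, and \citet{zhang23}; see also \citet{zanette}. All these lower bounds concern a fixed number of episodes. Theorem \ref{thmUpper} with $p=d$ shows that they have no asymptotic counterpart unless space is restricted.

{\bf Memory-bounded online learning:} \citet{pengzhang} and \citet{pengrub} proved memory lower bounds for the experts problem against adaptive adversaries. We share with the latter the idea of spoiling the options that the learner is currently following. In those works the losses are arbitrary. Here a single MDP, uniformly close to a single linear model, must generate all observations for all time. Space lower bounds for stochastic bandits \citep{agarwal,huang} restrict passes or batches as well, and concern sublinear regret rates. Inputs that depend on an algorithm's memory were formalized by \citet{ajtai} as the white-box model.

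{\bf Techniques:} That a short description of a random string is informative about few coordinates is a familiar principle \citep[e.g.,][]{unruh}; Lemma \ref{lemMask} is the version we need. Replacing a hidden variable by its conditional mean to preserve one-time marginals is known as Markovian projection \citep{gyongy}. Our algorithm uses determinant-maximizing designs \citep{kiefer}, the approachability argument of \citet{blackwell}, and the tensor-power argument of \citet{barvinok}.

\section{Preliminaries}

{\bf Finite-horizon MDP:} An MDP has states $\S$, a finite action set $\A$, mean rewards $r_h(s,a)\in[0,1]$, and transition kernels $P_h(\cdot|s,a)$ for $h\in[H]=\{1,\dots,H\}$. A policy is a sequence $\pi=(\pi_h)_{h\in[H]}$ of maps $\S\to\A$. We write $V_h^\pi$ and $V_h^\star$ for its value function and the optimal one, and $P_hV(s,a)$ for the mean of $V$ under $P_h(\cdot|s,a)$. All value functions vanish at step $H+1$. The case $H=1$ is a contextual bandit. Logarithms are natural.

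{\bf MLMDP:} We work in the same model as \citet{vial}.
\begin{ass}[MLMDP]\label{ass}
A map $\phi:\S\times\A\to\R^d$ with $\|\phi(s,a)\|_2\le1$ is known. For each $h$ there are a vector $\theta_h$ and an $\R^d$-valued measure $\mu_h$ on $\S$, with $\|\theta_h\|_2\le\sqrt d$ and $\int\|d\mu_h\|_2\le\sqrt d$, such that for all $s$ and $a$,
\[
|r_h(s,a)-\phi(s,a)^\trans\theta_h|\le\epsmis,\qquad \|P_h(\cdot|s,a)-\phi(s,a)^\trans\mu_h\|_1\le\epsmis .
\]
\end{ass}

{\bf Regret:} In episode $k$ the learner sees an initial state $s_1^k$, selects a policy $\pi^k$, and observes the resulting trajectory of states, actions, and rewards. Given the past and the current pair $(s,a)$ at step $h$, the observed reward lies in $[0,1]$ and has mean $r_h(s,a)$, and the next state has law $P_h(\cdot|s,a)$. The regret is
\[
R(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

{\bf Space:} A \emph{$B$-bit learner} begins episode $k$ with a memory $M_k\in\{0,1\}^B$, where $M_1$ is fixed. It draws $\pi^k$ from a distribution determined by $(k,M_k,s_1^k)$. It then draws $M_{k+1}$ from a distribution determined by $k$, $M_k$, $\pi^k$, and the trajectory. These rules may depend arbitrarily on $\S$, $\A$, and $\phi$. Thus only information carried between episodes is counted.

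{\bf Initial states:} Unless stated otherwise, $s_1^k$ may depend on everything that precedes it, including $M_k$. For a deterministic learner, such as \texttt{Sup-LSVI-UCB}, the memory is a function of the past trajectories, so this is ordinary adaptivity. The same is true of a learner that randomizes its actions but stores only statistics of what it has observed.

\section{Hard instances}\label{secHard}

This section constructs the instances responsible for the term $H\sqrt{d/\log(Bd)}$. Fix $d\ge8$, $H$, $B$, and $\epsmis\in(0,1]$, and set
\[
N=Bd,\qquad \eta=\sqrt{8\log(N)/d},\qquad \Delta=\min\{1/2,\ \epsmis/(7\eta)\}.
\]
Let $e_1,\dots,e_d$ be the standard basis. Choose unit vectors $u_1,\dots,u_N$ orthogonal to $e_1,e_2,e_3$ with $|u_i^\trans u_a|\le\eta$ for $i\ne a$ (Claim \ref{clmJL}).

{\bf Warm-up: one good action:} If action $a$ has feature $u_a$, a reward that is higher by $\Delta$ at a single action $i$ is within $\Delta\eta$ of linear. This is the classical example. A learner defeats it with very little space by examining the actions one at a time. The initial state could make $i$ useless while it is being examined, but a state that singles out $i$ also reveals it. So actions must be masked by a rule that does not depend on $i$. Even then, the learner might locate $i$ by accumulating evidence about large groups of actions. The following construction deals with both difficulties.

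{\bf States and features:} Let $\A=[N]$. The states are $x_0$, $x_1$, and all triples $(k,m,\cD)$ with $k\in\N$, $m\in\{0,1\}^B$, and $\cD\subset[N]$. We call the actions in $\cD$ \emph{masked}. The features are
\[
\phi(x_0,a)=e_2,\qquad\phi(x_1,a)=e_3,\qquad\phi((k,m,\cD),a)=\big(e_1+u_a\ind(a\notin\cD)\big)/\sqrt2 .
\]
The states $x_0$ and $x_1$ are absorbing, with deterministic rewards $0$ and $1$. Playing an action at a triple produces a random bit $Y$. If $H=1$, the reward is $Y$. If $H\ge2$, the reward is $0$ and the next state is $x_Y$. In both cases the return of the episode is $\max\{1,H-1\}\,Y$. None of this depends on the learner. We now fix a $B$-bit learner and specify the initial states and the law of $Y$.

{\bf Reference process:} Draw $Z$ uniformly from $\{-1,1\}^N$, once, and put $Z_0=1$. Let the learner interact with the environment in which action $a$ at $(k,m,\cD)$ gives $Y=1$ with probability
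\[
1/2+\Delta Z_a\ind(a\notin\cD).
\]
About half of the actions are good here, and we do not claim that this environment is close to linear. Denote the law of the process by $\P_0$. The initial states are
\begin{equation}\label{eqRule}
s_1^k=(k,M_k,\cD_k(M_k)),
\end{equation}
where we mask the actions about which the memory is informative:
\begin{equation}\label{eqMask}
\cD_k(m)=\big\{a\in[N]:\ |\E_0[Z_aZ_j\mid M_k=m]|>\eta\text{ for some }j\in\{0,\dots,N\}\setminus\{a\}\big\}.
\end{equation}
If $\P_0(M_k=m)=0$, we set $\cD_k(m)=[N]$. The joint law of $(Z,M_k)$ involves only $\cD_1,\dots,\cD_{k-1}$, so this is a valid recursive definition.

For $i\in[N]$, let $\P_i$ have density $1+Z_i/2$ with respect to $\P_0$. This is the same process, with the same masks, except that $Z_i=1$ has probability $3/4$.

{\bf The instances:} Instance $i$ is an ordinary MDP with no hidden variable, run with the initial states \eqref{eqRule}. At a state $(k,m,\cD)$, action $a$ gives $Y=1$ with probability
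\begin{equation}\label{eqInst}
\begin{cases}
1/2+\Delta\,\E_i[Z_a\mid M_k=m], & \text{if }\cD=\cD_k(m)\text{ and }a\notin\cD,\\
1/2+(\Delta/2)\,u_i^\trans u_a\ind(a\notin\cD), & \text{otherwise.}
\end{cases}
\end{equation}

\begin{rem}[Why evidence does not accumulate]
We will see that $M_k$ has exactly the same law in instance $i$ as under $\P_i$. Its likelihood ratio against $\P_0$ is therefore at most $3/2$ for every $k$, with no error term that grows over time. On the other hand, \eqref{eqMask} forces all unmasked actions other than $i$ to have success probability $1/2\pm O(\Delta\eta)$ in \eqref{eqInst}. So instance $i$ is close to the warm-up example, and the misspecification absorbs the difference.
\end{rem}

\section{MLMDP algorithm}\label{secAlg}

Our algorithm takes inputs $\epstol,\delta\in(0,1)$ and $p\in[d]$. It searches a grid of linear value functions one element at a time, which takes many episodes but little space. The difficulty is that different tests take place at different times, and so they may see unrelated initial states. We first describe the search and then the scheduling rule that overcomes this.

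{\bf Grid:} Let $\zeta$ be the largest power of $1/2$ not exceeding $\epstol$, and let $\beta=4H\sqrt d$. Round each coordinate of $\phi$ toward zero to a multiple of $\zeta/d$. Throughout the description and analysis of the algorithm, $\phi$ denotes the rounded features. They satisfy Assumption \ref{ass} with $\epsbar=\epsmis+\zeta$ in place of $\epsmis$. Define
\[
\cW=\{x\in(\zeta/d)\mathbb Z^d:\|x\|_2\le\beta/2\}^H,\qquad \cT=\{\zeta,2\zeta,4\zeta,\dots\}\cap[0,16H].
\]
For $w=(w_h)_{h\in[H]}\in\cW$, let $\pi_h^w(s)=\argmax_a\phi(s,a)^\trans w_h$, with a fixed rule for ties. Let $\hat V_h^w(s)$ be $\max_a\phi(s,a)^\trans w_h$ clipped to $[0,H]$.

{\bf Scores:} Given $w,u\in\cW$ and $t\in\cT$, a step $h$ with state $s$ and action $a$ is \emph{flagged} if $|\phi(s,a)^\trans(u_h-w_h)|>4t$. If its observed reward is $r$ and its next state is $s'$, a flagged step has the \emph{score}
\begin{equation}\label{eqScore}
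\operatorname{sign}\big(\phi(s,a)^\trans(u_h-w_h)\big)\Big(r+\hat V_{h+1}^w(s')-\phi(s,a)^\trans\frac{u_h+w_h}2\Big),
\end{equation}
rounded toward zero to a multiple of $\zeta$. Other steps have score $0$. Scores lie in $[-\beta,\beta]$. A large total score is evidence that $u$ fits the Bellman backup of $\hat V^w$ better than $w$ does.

{\bf Search:} The search goes through the \emph{candidates} $(w,\tau)\in\cW\times\cT$ in nondecreasing order of $\tau$. For each, it goes through the \emph{tests} $(u,v,t)\in\cW\times\cW\times\cT$ with $t\ge\tau$. A test lasts $n$ episodes, in which the scheduling rule chooses the first action and $\pi^v$ chooses the others. The test is passed if the total score for $(w,u,t)$ is at most $y$. The search moves to the next candidate when a test fails, and halts with output $w$ when all tests are passed. If it runs out of candidates, it halts with output $0$. It performs at most $J=|\cW|^3|\cT|^2$ tests.

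{\bf Scheduling:} Let $D=\binom{d+p-1}p$. Let $\psi:\R^d\to\R^D$ list the monomials of degree $p$, scaled by square roots of multinomial coefficients so that $\psi(x)^\trans\psi(z)=(x^\trans z)^p$. For $p=1$ it is the identity. Put
\[
\lambda=(\zeta/\beta)^{2p},\qquad X(s,a)=\psi(\phi(s,a))\psi(\phi(s,a))^\trans+\lambda I .
\]
Algorithm \ref{alg} keeps several copies of the search. For copy $l$, let $j_l$ be the number of episodes its current test has received, and let $\Lambda_l$ be the sum of $X(s,a)$ over the first steps of these episodes. For symmetric matrices, $\langle W,X\rangle=\tr(WX)$, and $G_+$ is $G$ with its negative eigenvalues replaced by zero.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\texttt{Nested-Search}(\epstol,\delta,p)$}\label{alg}
\For{episode $k=1,2,\dots$}{
Observe $s=s_1^k$ and set $\cC_1=\{X:\lambda I\preceq X\preceq(1+\lambda)I\}$\;
\For{level $l=1,2,\dots$}{
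\If{copy $l$ has halted with output $w$}{
Play $\pi^w$ and go to the next episode\label{lnExploit}\;
}
$\Sigma_l=\argmax_{X\in\cC_l}\log\det X$,\quad $W_l=(\frac34j_l\Sigma_l-\Lambda_l)_+$\;
\If{some $a\in\A$ has $\langle W_l,X(s,a)\rangle\ge\frac34\langle W_l,\Sigma_l\rangle$}{
Use this episode, with first action $a$, for the current test of copy $l$\label{lnTest}\;
Reset all copies $l'>l$ to their initial condition and go to the next episode\;
}
$\cC_{l+1}=\{X\in\cC_l:\langle W_l,X\rangle\le\frac34\langle W_l,\Sigma_l\rangle\}$\;
}
}
\end{algorithm}

{\bf Parameters:} Let
\[
L=1+\lfloor27D\log(2/\lambda)\rfloor,\qquad\Gamma=(nJ+1)^L,\qquad y=\beta\sqrt{2nH\log(4\Gamma/\delta)},
\]
where $n$ is the least positive integer satisfying
\begin{equation}\label{eqn}
n\ge64D/\lambda^2\qquad\text{and}\qquad3y\le\zeta\lambda n .
\end{equation}
Such an integer exists because $y$ grows like $\sqrt{n\log n}$.

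\begin{rem}[Why levels are needed]
Copy $l$ insists that each of its tests see first-step features whose covariance is at least $\Sigma_l/2$. This lets it discard the data of a finished test and still know where the conclusion is valid. The initial states may stall a test forever by avoiding some direction. But they are then confined to a set $\cC_{l+1}$ whose largest determinant is smaller by a constant factor, and a fresh copy works on that set.
\end{rem}

\section{Main results}

Our first theorem limits every learner that satisfies \ref{P2}. The learner may know $\epsmis$. Below, $c$ and $C$ denote positive absolute constants.

\begin{thm}[Lower bound]\label{thmLower}
Let $d\ge8$, $H,B\in\N$, and $\epsmis\in(0,1]$. There are a countable set $\S$, a set $\A$ of $Bd$ actions, and features $\phi$ with the following property. For every $B$-bit learner, there are an MDP satisfying Assumption \ref{ass} and a rule for the initial states such that, with probability at least $1/2$,
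\[
\limsup_{K\to\infty}\frac{R(K)}K\ge c\min\Big\{H,\ \Big(H^2+H\sqrt{\tfrac d{\log(Bd)}}\Big)\epsmis\Big\}.
\]
\end{thm}

The second theorem shows that Algorithm \ref{alg} satisfies \ref{P1}--\ref{P3} and nearly meets this limit.

\begin{thm}[Upper bound]\label{thmUpper}
Suppose Assumption \ref{ass} holds, and let $\iota=\log\frac{2dH}{\delta\epstol}$. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies, for all $K$,
\[
R(K)\le H\Gamma+700\big(H^2+H\sqrt{d/p}\big)K\max\{\epsmis,\epstol\},
\]
where $\log\Gamma=O(pdDH\iota^2)$. It carries $O(pD(pD^2+dH)\iota^2)=O(d^{3p+2}H\iota^2)$ bits between episodes. Each episode involves at most $L=O(pD\iota)$ determinant maximizations and eigendecompositions of $D\times D$ matrices, and $|\A|\,\mathrm{poly}(D,H,\iota)$ other arithmetic operations.
\end{thm}

Together they give the trade-off between \ref{P1} and \ref{P2}.

\begin{cor}[Optimal amplification]\label{cor}
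Let $d\ge8$, $\delta=1/4$, $0<\epstol=\epsmis\le1/(H+\sqrt d)$, and $B\ge(Cd^5H\iota^2)^2$. The best amplification $\Phi^\star$ that $B$-bit learners can guarantee over all MLMDPs satisfies
\[
c\Big(H^2+H\sqrt{\tfrac d{\log B}}\Big)\le\Phi^\star\le C\Big(H^2+H\sqrt{\tfrac{d\log d}{\log B}}\Big).
\]
\end{cor}
\begin{proof}
In Theorem \ref{thmLower}, the second term attains the minimum and $\log(Bd)\le2\log B$. In Theorem \ref{thmUpper}, take $p=\min\{d,\lfloor\log B/(6\log d)\rfloor\}\ge1$. Then $d^{3p}\le\sqrt B$ and $Cd^2H\iota^2\le\sqrt B$, so $B$ bits suffice.
\end{proof}

\begin{rem}[Comparison to prior work]
With polynomial space, the amplification $\tilde O(\sqrt dH^2)$ of \citet{vial} can be improved by a factor of order $\min\{H,\sqrt d\}$, and by no more, up to logarithms. In particular it is optimal up to logarithms when $H$ is constant. The improvement concerns the limit in \ref{P1} only. Algorithm \ref{alg} has no useful guarantee after polynomially many episodes, whereas \texttt{Sup-LSVI-UCB} does.
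\end{rem}

\begin{rem}[Number of actions]
Theorem \ref{thmLower} has more actions than bits, and we make no claim of optimality for small action sets. The space bound of \citet{vial} contains a factor $|\A|$, because their algorithm keeps the features of all actions at stored next states. The instances of Section \ref{secHard} have only two next states. On them, \texttt{Sup-LSVI-UCB} needs only $\mathrm{poly}(d,H,1/\epstol,\log|\A|)$ bits, so the lower bound covers it.
\end{rem}

Theorems \ref{thmLower} and \ref{thmUpper} are proved in Appendices \ref{appLower} and \ref{appUpper}. The proofs explain the two terms as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item The term $H^2$ comes from deviations of size $\epsmis$ at more states than the learner can memorize. Each of the $H$ steps then costs order $H\epsmis$.
\item The term $H\sqrt{d/\log B}$ comes from extrapolating to initial states that the learner has not tested. The algorithm extrapolates only two kinds of quantities: the Bellman residual at step $1$, and the probability of meeting a large residual at any later step. Both are nearly linear in the first feature vector. This is why the dimension is paid for once rather than $H$ times.
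\end{itemize}

\section{Other results}\label{secOther}

We now show that the two caveats mentioned in the introduction are unavoidable. Proofs are in Appendix \ref{appProps}. First, the dimension disappears from the amplification if the learner can keep random bits that the initial states cannot react to.

\begin{prop}[Secret memory]\label{propSecret}
Suppose Assumption \ref{ass} holds and each initial state depends only on earlier trajectories and on randomness independent of the learner's. There is a randomized learner with $O(dH\log\frac{2dH}{\epstol})$ bits, not given $\epsmis$, for which almost surely
\[
\limsup_{K\to\infty}R(K)/K\le330H^2\max\{\epsmis,\epstol\}.
\]
\end{prop}

This amplification is optimal among learners with bounded space, since the $H^2$ term of Theorem \ref{thmLower} is proved with i.i.d.\ initial states.

Second, the product $\sqrt dH^2$ is the right answer, up to logarithms, for polynomially many episodes. This follows by placing the construction of \citet{du} and \citet{lattimore} at every step. We record it only to locate the boundary of Theorem \ref{thmUpper}.

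\begin{prop}[Few episodes]\label{propShort}
Let $d\ge8$, $H,K\in\N$, and $\epsmis\in(0,1]$. For every learner, regardless of space, some MLMDP with $2K$ actions and a fixed initial state has
\[
\E R(K)\ge cK\min\big\{H,\ H^2\epsmis\sqrt{d/\log(2K)}\big\}.
\]
\end{prop}

\begin{rem}[Burn-in]
Take $H=\lceil\sqrt d\rceil$, $\epsmis=\epstol=H^{-2}$, and $\delta=1/H$. Any regret bound of the form in Theorem \ref{thmUpper}, with $\Gamma$ independent of $|\A|$, gives $\E R(K)=O(K)$ at $K=H\Gamma$. Proposition \ref{propShort} then forces $\Gamma=\exp(\Omega(d))$.
\end{rem}

\section{Conclusion}

Under the requirements of \citet{vial}, the optimal amplification with $B$ bits is $H^2+H\sqrt{d/\log B}$, up to a factor $O(\sqrt{\log d})$. We have not closed that factor, and we have not determined the shortest burn-in compatible with the optimal amplification.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2022)]{agarwal} A.~Agarwal, S.~Khanna, and P.~Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{COLT}, 2022.
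\bibitem[Ajtai et~al.(2022)]{ajtai} M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou. The white-box adversarial data stream model. In \emph{PODS}, 2022.
\bibitem[Amortila et~al.(2024)]{amortila} P.~Amortila, T.~Cao, and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In \emph{COLT}, 2024.
\bibitem[Barvinok(2003)]{barvinok} A.~Barvinok. Approximating a norm by a polynomial. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.
\bibitem[Blackwell(1956)]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem[Du et~al.(2020)]{du} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem[Foster and Rakhlin(2020)]{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
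\bibitem[Gy\"ongy(1986)]{gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 1986.
\bibitem[Huang et~al.(2026)]{huang} R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem[Lattimore et~al.(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
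\bibitem[Peng and Rubinstein(2023)]{pengrub} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{FOCS}, 2023.
\bibitem[Peng and Zhang(2023)]{pengzhang} B.~Peng and F.~Zhang. Online prediction in sub-linear space. In \emph{SODA}, 2023.
\bibitem[Unruh(2007)]{unruh} D.~Unruh. Random oracles and auxiliary input. In \emph{CRYPTO}, 2007.
\bibitem[Van~Roy and Dong(2019)]{vanroy} B.~Van~Roy and S.~Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv preprint, 2019.
\bibitem[Vial et~al.(2022)]{vial} D.~Vial, A.~Parulekar, S.~Shakkottai, and R.~Srikant. Improved algorithms for misspecified linear Markov decision processes. In \emph{AISTATS}, 2022. arXiv:2109.05546.
\bibitem[Zanette et~al.(2020)]{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.
\bibitem[Zhang et~al.(2023)]{zhang23} W.~Zhang, J.~He, Z.~Fan, and Q.~Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. In \emph{ICML}, 2023.
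\bibitem[Zhang et~al.(2024)]{zhang24} W.~Zhang, Z.~Fan, J.~He, and Q.~Gu. Achieving constant regret in linear Markov decision processes. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Theorem \ref{thmLower} proof}\label{appLower}

Appendix \ref{appSimple} collects two elementary facts. Appendices \ref{appMask} and \ref{appDim} analyze the instances of Section \ref{secHard}. Appendix \ref{appHor} gives a second family for the $H^2$ term, and Appendix \ref{appCombine} combines the two.

\subsection{Simple results}\label{appSimple}

\begin{clm}[Nearly orthogonal vectors]\label{clmJL}
For $d\ge8$ and $N\ge2$, there are $N$ unit vectors in $\R^d$, orthogonal to $e_1,e_2,e_3$, whose pairwise inner products are at most $\eta=\sqrt{8\log(N)/d}$ in absolute value.
\end{clm}
\begin{proof}
Draw the last $d-3$ coordinates of each vector independently and uniformly from $\{\pm(d-3)^{-1/2}\}$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-(d-3)\eta^2/2}\le2N^{-2}$. There are fewer than $N^2/2$ pairs.
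\end{proof}

\begin{clm}[Passing to the limit]\label{clmFatou}
Draw an instance at random from a finite family. Suppose that random variables $F_k\in[0,1]$ satisfy $\E F_k\ge3/4$ for all $k$. Then in some instance, $\limsup_K\frac1K\sum_{k\le K}F_k\ge1/2$ with probability at least $1/2$.
\end{clm}
\begin{proof}
By Fatou's lemma, $\liminf_K\frac1K\sum_{k\le K}(1-F_k)$ has mean at most $1/4$. By Markov's inequality, it exceeds $1/2$ with probability at most $1/2$. The same bound must then hold conditionally on some instance.
\end{proof}

\subsection{Few actions are masked}\label{appMask}

\begin{lem}[Mask size]\label{lemMask}
For every $k$, we have $\E_0|\cD_k(M_k)|\le3B/\eta^2$.
\end{lem}
\begin{proof}
Fix $m$ with $\P_0(M_k=m)>0$. Let $\nu_m$ be the law of $Z$ given $M_k=m$, and let $\nu$ be the uniform law. Form a graph on $\{0,\dots,N\}$ by joining $a\ne j$ when $|\E_{\nu_m}Z_aZ_j|>\eta$, and let $\mathcal F$ be the edge set of a spanning forest. Every element of $\cD_k(m)$ is a non-isolated vertex and so meets an edge of $\mathcal F$. Hence $|\cD_k(m)|\le2|\mathcal F|$.

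Every nonempty set of edges of a forest has at least two leaves, one of which is not the vertex $0$. The product of $Z_aZ_j$ over such a set therefore has mean zero under $\nu$. It follows that the signs $(Z_aZ_j)_{\{a,j\}\in\mathcal F}$ are independent and uniform under $\nu$. By data processing, superadditivity of relative entropy with respect to a product measure, and Pinsker's inequality,
\[
\mathrm{KL}(\nu_m\|\nu)\ge\sum_{\{a,j\}\in\mathcal F}\tfrac12(\E_{\nu_m}Z_aZ_j)^2\ge\tfrac14\eta^2|\cD_k(m)| .
\]
The average of the left side over $m$ is the mutual information of $Z$ and $M_k$, which is at most $B\log2$. Finally, $4\log2<3$.
\end{proof}

\subsection{The dimension term}\label{appDim}

\begin{clm}[Conditional means]\label{clmMeans}
For all $i\in[N]$, $k$, $m$, and $a\notin\cD_k(m)$,
\[
\big|\E_i[Z_a\mid M_k=m]-\tfrac12\ind(a=i)\big|\le3\eta .
\]
\end{clm}
\begin{proof}
Write $\bar z_j=\E_0[Z_j\mid M_k=m]$. By the definition of $\P_i$,
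\[
\E_i[Z_a\mid M_k=m]=\frac{\bar z_a+\frac12\E_0[Z_aZ_i\mid M_k=m]}{1+\bar z_i/2}.
\]
The denominator is at least $1/2$, whether or not $i$ is masked. Taking $j=0$ in \eqref{eqMask} shows $|\bar z_a|\le\eta$. If $a\ne i$, taking $j=i$ as well shows that the numerator is at most $3\eta/2$ in absolute value. If $a=i$, the ratio equals $\frac12+\frac34\bar z_i/(1+\bar z_i/2)$, which is within $3\eta/2$ of $1/2$.
\end{proof}

\begin{clm}[Validity]\label{clmValid}
Each instance $i$ satisfies Assumption \ref{ass}.
\end{clm}
\begin{proof}
The probabilities \eqref{eqInst} lie in $[0,1]$ because $\Delta\le1/2$. Let $v_\pm=(e_1\pm\Delta u_i)/\sqrt2$. At a triple $s=(k,m,\cD)$,
\[
\phi(s,a)^\trans v_\pm=1/2\pm(\Delta/2)\,u_i^\trans u_a\ind(a\notin\cD).
\]
By Claim \ref{clmMeans} and $|u_i^\trans u_a-\ind(a=i)|\le\eta$, these two numbers are within $7\Delta\eta/2\le\epsmis/2$ of the probabilities of $Y=1$ and $Y=0$, respectively. If $H=1$, take $\theta_1=v_++e_3$. If $H\ge2$, take $\theta_h=e_3$, and let $\mu_h$ put mass $v_++e_3$ on $x_1$ and $v_-+e_2$ on $x_0$. The model is exact at $x_0$ and $x_1$. Each of these vectors has norm at most $\sqrt2$, and $2\sqrt2\le\sqrt d$.
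\end{proof}

\begin{lem}[Equal marginals]\label{lemMarg}
For all $i$ and $k$, the pair $(M_k,\pi^k)$ has the same law in instance $i$ as under $\P_i$.
\end{lem}
\begin{proof}
The memory $M_1$ is fixed. Suppose $M_k$ has the same law in both processes, and condition on $M_k=m$. The initial state \eqref{eqRule} is then the same in both, and so is the law of $\pi^k$.

Under $\P_i$, the policy $\pi^k$ is conditionally independent of $Z$ given $M_k$. With $a=\pi_1^k(s_1^k)$, the bit $Y$ of episode $k$ thus satisfies
\[
\P_i(Y=1\mid M_k=m,\pi^k)=1/2+\Delta\,\E_i[Z_a\mid M_k=m]\,\ind(a\notin\cD_k(m)),
\]
which is \eqref{eqInst}. So $(M_k,\pi^k,Y)$ has the same law in both processes. This triple determines the trajectory, and $M_{k+1}$ is drawn from it by the same rule in both. Hence $M_{k+1}$ also has the same law, which completes the induction.
\end{proof}

\begin{lem}[Dimension term]\label{lemDim}
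If $\eta\le1/24$, then in some instance $i$, $\limsup_KR(K)/K\ge H\Delta/16$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Let $\mathcal E_{k,i}$ be the event that $i\in\cD_k(M_k)$ or $\pi_1^k(s_1^k)=i$. Outside this event, Claim \ref{clmMeans} shows that in instance $i$ the action $i$ has success probability at least $1/2+\Delta(1/2-3\eta)$, while the chosen action has at most $1/2+3\Delta\eta$. The regret of episode $k$ is then at least
\[
\max\{1,H-1\}\,\Delta(1/2-6\eta)\ge H\Delta/8 .
\]
The event $\mathcal E_{k,i}$ is determined by $(M_k,\pi^k)$. By Lemma \ref{lemMarg}, its probability in instance $i$ is $\P_i(\mathcal E_{k,i})\le\frac32\P_0(\mathcal E_{k,i})$. By Lemma \ref{lemMask} and the choices of $N$ and $\eta$,
\[
\frac1N\sum_{i=1}^N\P_i(\mathcal E_{k,i})\le\frac32\cdot\frac{\E_0|\cD_k(M_k)|+1}N\le\frac32\Big(\frac3{8\log N}+\frac1N\Big)\le\frac14 .
\]
The last step holds because $\eta\le1/24$ implies $N\ge d\ge4608$. Now draw $i$ uniformly and apply Claim \ref{clmFatou} with $F_k=1-\ind(\mathcal E_{k,i})$.
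\end{proof}

\subsection{The horizon term}\label{appHor}

A \emph{survival MDP} with parameters $S\in\N$ and $\rho\in(0,\frac1{2H}]$ has live states $1,\dots,S$ and an absorbing state $0$ with zero reward. Each step $h$ and live state $x$ have one correct action $b_h(x)$. It gives reward $1$ and leads to a uniformly random live state. Any other action gives reward $1-\rho$, leads to state $0$ with probability $\rho$, and otherwise leads to a uniformly random live state. Rewards are deterministic.

For a live initial state $s$ and a policy $\pi$, let $f_1=\ind(\pi_1(s)\ne b_1(s))$. For $h\ge2$, let $f_h$ be the fraction of live states $x$ with $\pi_h(x)\ne b_h(x)$. Then $V_1^\star(s)=H$ and $V_1^\pi(s)=\sum_h\prod_{j\le h}(1-\rho f_j)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\begin{equation}\label{eqSurv}
V_1^\star(s)-V_1^\pi(s)\ge\frac\rho2\sum_{h=1}^H\sum_{j\le h}f_j\ge\frac{\rho H^2}4F,\quad\text{where } F=\sum_{h=1}^H\frac{2(H-h+1)}{H(H+1)}f_h .
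\end{equation}
Note that $F$ is a convex combination of $f_1,\dots,f_H$.

\begin{lem}[Horizon term]\label{lemHor}
Let $S=32B$, $\rho=\min\{\epsmis,1/H\}/2$, and $\A=[Bd]$. Let the feature be $e_1$ at live states and $e_2$ at state $0$, and let the initial states be i.i.d.\ uniform live states. Every such survival MDP satisfies Assumption \ref{ass}. For every $B$-bit learner, one of them has $\limsup_KR(K)/K\ge\rho H^2/8$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Take $\theta_h=e_1$, and let $\mu_h$ put mass $e_1/S$ on each live state and $e_2$ on state $0$. The errors are at most $2\rho\le\epsmis$, and the norm conditions hold.

Draw all $b_h(x)$ independently and uniformly, and fix $k$ and $h$. In episode $k$,
\[
\E[1-f_h\mid b,\,M_k=m]=\frac1S\sum_{x=1}^Sq_m(x,b_h(x)),
\]
where each $q_m(x,\cdot)$ is a probability vector determined by the learner's rule and not by $b$. For fixed $m$, the right side is an average of $S$ independent $[0,1]$-valued variables with mean $1/(Bd)\le1/8$. By Hoeffding's lemma and the subgaussian maximal inequality, its maximum over the $2^B$ values of $m$ has mean at most $1/8+\sqrt{B\log(2)/(2S)}\le1/4$. So $\E F\ge3/4$ in every episode, and the lemma follows from \eqref{eqSurv} and Claim \ref{clmFatou}.
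\end{proof}

\subsection{Combining the terms}\label{appCombine}

Lemma \ref{lemHor} gives the lower bound $\min\{H,H^2\epsmis\}/16$. If $\eta>1/24$, then $\sqrt{d/\log(Bd)}=\sqrt8/\eta<68$, and this already proves the theorem. Otherwise, Claim \ref{clmValid} and Lemma \ref{lemDim} also give $c\min\{H,H\epsmis\sqrt{d/\log(Bd)}\}$. We use whichever family has the larger bound, which is at least half the sum of the two. This choice does not depend on the learner. \qed

\section{Theorem \ref{thmUpper} proof}\label{appUpper}

We may assume $\epsmis\le1$, since the regret of an episode is at most $H$. Appendix \ref{appBackup} relates scores to Bellman backups, and Appendix \ref{appSched} analyzes the scheduling rule. Appendix \ref{appConc} shows what a halted copy has certified. The regret and complexity bounds follow in Appendices \ref{appReg} and \ref{appComp}.

\subsection{Backups and scores}\label{appBackup}

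Let $\tau^\star$ be the least element of $\cT$ that is at least $4H\epsbar$. Then $4\zeta\le\tau^\star\le8H\epsbar$. For $w\in\cW$, define $T(w)\in\cW$ by rounding each vector $\theta_h+\int\hat V_{h+1}^w\,d\mu_h$ toward zero to the grid. This is possible because the vector has norm at most $(H+1)\sqrt d\le\beta/2$. Assumption \ref{ass} gives
\begin{equation}\label{eqBackup}
\big|r_h(s,a)+P_h\hat V_{h+1}^w(s,a)-\phi(s,a)^\trans T(w)_h\big|\le(H+1)\epsbar+\zeta\le\tau^\star-\zeta .
\end{equation}
The vector $T(w)_H$ does not depend on $w$, and $T(w)_h$ depends only on $w_{h+1}$ for $h<H$. Backward recursion therefore yields $w^\star\in\cW$ with $T(w^\star)=w^\star$.

Call $(h,s,a)$ \emph{$w$-bad} if it is flagged for $(w,T(w),\tau^\star)$. Nothing is $w^\star$-bad. If $(h,s,a)$ is not $w$-bad, then \eqref{eqBackup} implies
\begin{equation}\label{eqResid}
\big|r_h(s,a)+P_h\hat V_{h+1}^w(s,a)-\phi(s,a)^\trans w_h\big|\le5\tau^\star .
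\end{equation}

\begin{clm}[Drift]\label{clmDrift}
Consider the mean score of a step flagged for $(w,u,t)$, given the past and the current state and action. (i) If $w=w^\star$ and $t\ge\tau^\star$, it is at most $0$. (ii) If $u=T(w)$ and $t=\tau^\star$, it is at least $\zeta$.
\end{clm}
\begin{proof}
Let $\sigma$ be the sign in \eqref{eqScore}. Rounding changes a score by at most $\zeta$. So by \eqref{eqBackup}, the mean is within $\tau^\star$ of $\sigma\phi(s,a)^\trans(T(w)_h-(u_h+w_h)/2)$. In case (i) this equals $-|\phi(s,a)^\trans(u_h-w_h)|/2<-2\tau^\star$. In case (ii) it equals $|\phi(s,a)^\trans(u_h-w_h)|/2>2\tau^\star$.
\end{proof}

Let $g_h^{w,\pi}(s)$ be the probability of meeting a $w$-bad triple when $\pi$ is run from state $s$ at step $h$, with $g_{H+1}^{w,\pi}=0$. We abbreviate $g_h^{w,\pi^v}$ to $g_h^{w,v}$.

\begin{lem}[Value error]\label{lemValue}
For all $w\in\cW$ and $h\in[H+1]$, pointwise on $\S$,
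\[
V_h^\star\le\hat V_h^w+15H\tau^\star+Hg_h^{w,w^\star},\qquad\hat V_h^w\le V_h^{\pi^w}+5H\tau^\star+Hg_h^{w,w}.
\]
\end{lem}
\begin{proof}
We show by backward induction that for every policy $\pi$,
\begin{align}
V_h^\pi&\le\hat V_h^w+5(H-h+1)\tau^\star+Hg_h^{w,\pi},\label{eqA}\\
\hat V_h^w&\le V_h^{\pi^w}+5(H-h+1)\tau^\star+Hg_h^{w,w}.\label{eqB}
\end{align}
Both are trivial for $h=H+1$. For \eqref{eqA} at a state $s$, let $a=\pi_h(s)$. If $(h,s,a)$ is $w$-bad or $\hat V_h^w(s)=H$, the right side is at least $H$. Otherwise $g_h^{w,\pi}(s)=P_hg_{h+1}^{w,\pi}(s,a)$ and $\phi(s,a)^\trans w_h\le\hat V_h^w(s)$. The inductive hypothesis gives
\[
V_h^\pi(s)\le r_h(s,a)+P_h\hat V_{h+1}^w(s,a)+5(H-h)\tau^\star+Hg_h^{w,\pi}(s),
\]
and \eqref{eqResid} yields \eqref{eqA}.

For \eqref{eqB}, let $a=\pi_h^w(s)$. The bound is trivial if $(h,s,a)$ is $w$-bad or $\hat V_h^w(s)=0$. Otherwise
\[
\hat V_h^w(s)\le\phi(s,a)^\trans w_h\le r_h(s,a)+P_h\hat V_{h+1}^w(s,a)+5\tau^\star,
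\]
and the inductive hypothesis yields \eqref{eqB}.

The second assertion follows from \eqref{eqB}. Applying \eqref{eqA} and \eqref{eqB} to $w^\star$, with $\pi$ optimal, gives $V_h^\star\le V_h^{\pi^{w^\star}}+10H\tau^\star$. Applying \eqref{eqA} to $w$ with $\pi=\pi^{w^\star}$ then gives the first assertion.
\end{proof}

\subsection{Scheduling}\label{appSched}

The results of this subsection are deterministic. We use three observations.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item The set $\cC_l$ is determined by copies $1,\dots,l-1$. So $\cC_l$ and its maximizer $\Sigma_l$ stay fixed between resets of copy $l$.
\item If an initial state $s$ reaches level $l$, then $X(s,a)\in\cC_l$ for every $a$. In particular $\cC_l$ is a nonempty compact convex set of positive definite matrices.
\item First-order optimality of $\Sigma_l$ gives $\tr(\Sigma_l^{-1}X)\le D$, and hence $X\preceq D\Sigma_l$, for all $X\in\cC_l$.
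\end{enumerate}

\begin{clm}[Depth]\label{clmDepth}
No level beyond $L$ is reached, and Line \ref{lnTest} is executed in at most $\Gamma$ episodes.
\end{clm}
\begin{proof}
Suppose level $l+1$ is reached. Then $W_l\ne0$, since otherwise every action would have been accepted at level $l$. Let $x_1,\dots,x_D$ be the eigenvalues of $\Sigma_l^{-1/2}\Sigma_{l+1}\Sigma_l^{-1/2}$. By (c), $\sum_ix_i\le D$. Since $W_l\succeq0$ and $\langle W_l,\Sigma_{l+1}-\frac34\Sigma_l\rangle\le0$, some $x_i$ is at most $3/4$. The function $x-1-\log x$ is nonnegative, and it exceeds $1/27$ on $(0,3/4]$. Therefore
\[
\log\det\Sigma_{l+1}-\log\det\Sigma_l=\sum_i(x_i-1)-\sum_i(x_i-1-\log x_i)\le-1/27 .
\]
On $\cC_1$, the log-determinant lies in $[D\log\lambda,D\log2]$. This proves the first assertion.

Let $c_l\in\{0,\dots,nJ\}$ count the test episodes of copy $l$ since its last reset. Each execution of Line \ref{lnTest} strictly increases $(c_1,\dots,c_L)$ in lexicographic order, and the other episodes leave it unchanged. This vector has $\Gamma$ possible values.
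\end{proof}

\begin{lem}[Extrapolation]\label{lemExtra}
Let $\kappa=(2D)^{1/(2p)}$. Suppose $s$ reaches level $l$. Let $\phi_1,\dots,\phi_n$ be the first-step features of any test that copy $l$ has completed since its last reset. Then for all $a\in\A$ and $\|z\|_2\le\beta$,
\[
|\phi(s,a)^\trans z|\le\kappa\Big[\Big(\frac1n\sum_{j=1}^n(\phi_j^\trans z)^{2p}\Big)^{1/(2p)}+\zeta\Big].
\]
\end{lem}
\begin{proof}
Let $X_j=\psi(\phi_j)\psi(\phi_j)^\trans+\lambda I$, $E_j=\frac34\Sigma_l-X_j$, and $G_j=E_1+\dots+E_j$, with $G_0=0$. By (a), the acceptance rule says that $\langle(G_{j-1})_+,E_j\rangle\le0$. Also $\|E_j\|_F^2\le4D$, because $E_j$ has operator norm at most $2$. Since $\|G_+\|_F$ is the distance from $G$ to the negative semidefinite cone, and $G_{j-1}-(G_{j-1})_+$ lies in that cone,
\[
\|(G_j)_+\|_F^2\le\|(G_{j-1})_++E_j\|_F^2\le\|(G_{j-1})_+\|_F^2+4D .
\]
With \eqref{eqn}, this gives $G_n\preceq2\sqrt{Dn}\,I\preceq\frac14n\lambda I\preceq\frac14n\Sigma_l$. Hence $\frac1n\sum_jX_j\succeq\Sigma_l/2$. By (b) and (c), $X(s,a)\preceq\frac{2D}n\sum_jX_j$. Evaluating these quadratic forms at $\psi(z)$ shows that
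\[
(\phi(s,a)^\trans z)^{2p}\le2D\Big(\frac1n\sum_j(\phi_j^\trans z)^{2p}+\lambda\|z\|_2^{2p}\Big).
\]
To finish, use $\lambda\|z\|_2^{2p}\le\zeta^{2p}$ and take roots.
\end{proof}

\subsection{Concentration}\label{appConc}

Number the executions of tests, over all copies and resets, in the order in which they receive their first episode. By Claim \ref{clmDepth} there are at most $\Gamma$. Let $\mathcal G$ be the event that every completed execution has the following two properties.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,topsep=0pt]
\item\label{G1} Its total score is within $y$ of the sum of the conditional means of its scores.
\item\label{G2} The number of its episodes with a flag after step $1$ is at least $\sum_{j=1}^nq(s_j,a_j)-y$. Here $(s_j,a_j)$ is the first step of its $j$-th episode, and $q(s,a)$ is the probability of a flag after step $1$ when the test's policy $\pi^v$ is followed after $(s,a)$.
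\end{enumerate}
An episode is assigned to a test before any of its rewards or transitions are drawn. So each property concerns a martingale, with at most $nH$ increments of range $2\beta$ for \ref{G1} and at most $n$ increments of range $1$ for \ref{G2}. (Pad an unfinished execution with zero increments.) By the Azuma--Hoeffding inequality, each fails for a given execution with probability at most $2\exp(-y^2/(2nH\beta^2))=\delta/(2\Gamma)$. Thus $\P(\mathcal G)\ge1-\delta$.

\begin{lem}[Certificate]\label{lemCert}
On $\mathcal G$, suppose Line \ref{lnExploit} plays $\pi^w$ at the initial state $s$. Then for all $a\in\A$ and $v\in\cW$,
\[
P_1g_2^{w,v}(s,a)\le4\kappa\epsbar,\qquad\big|r_1(s,a)+P_1\hat V_2^w(s,a)-\phi(s,a)^\trans w_1\big|\le6\kappa\tau^\star .
\]
\end{lem}
\begin{proof}
By Claim \ref{clmDrift}(i) and \ref{G1}, the candidate $(w^\star,\tau^\star)$ never fails a test. So the copy in question halted at a candidate $(w,\tau)$ with $\tau\le\tau^\star$, and this candidate passed the test $(T(w),v,\tau^\star)$. In that test the flagged steps are the $w$-bad ones, and $q=P_1g_2^{w,v}$. By Claim \ref{clmDrift}(ii) and \ref{G1}, there were at most $2y/\zeta$ flagged steps. By \eqref{eqn} and \ref{G2}, both this number and $\sum_jq(s_j,a_j)$ are at most $3y/\zeta\le\lambda n$.

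Write $\phi_j=\phi(s_j,a_j)$ and $\|x\|_*=(\frac1n\sum_j|x_j|^{2p})^{1/(2p)}$ for $x\in\R^n$. Let $z=\int g_2^{w,v}\,d\mu_1$. Then $\|z\|_2\le\sqrt d$, and $|q-\phi^\trans z|\le\epsbar$ on $\S\times\A$. Since $0\le q\le1$, we have $\|(q(s_j,a_j))_j\|_*\le\lambda^{1/(2p)}\le\zeta$. Hence $\|(\phi_j^\trans z)_j\|_*\le\epsbar+\zeta$, and Lemma \ref{lemExtra} gives
\[
q(s,a)\le\epsbar+\kappa(\epsbar+2\zeta)\le4\kappa\epsbar .
\]

Now let $z=T(w)_1-w_1$, so that $\|z\|_2\le\beta$. We have $|\phi_j^\trans z|\le4\tau^\star$ for all but at most $\lambda n$ indices $j$. Hence $\|(\phi_j^\trans z)_j\|_*\le4\tau^\star+\beta\lambda^{1/(2p)}=4\tau^\star+\zeta$. Lemma \ref{lemExtra} gives $|\phi(s,a)^\trans z|\le\kappa(4\tau^\star+2\zeta)\le5\kappa\tau^\star$, and \eqref{eqBackup} completes the proof.
\end{proof}

\subsection{Regret bound}\label{appReg}

Assume $\mathcal G$, and consider an episode in which Line \ref{lnExploit} plays $\pi^w$ at $s$. Let $a^\star$ be an optimal first action and let $a=\pi_1^w(s)$. By Lemma \ref{lemValue} at step $2$ and Lemma \ref{lemCert},
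\begin{align*}
V_1^\star(s)&\le r_1(s,a^\star)+P_1\hat V_2^w(s,a^\star)+15H\tau^\star+4\kappa H\epsbar\\
&\le\phi(s,a^\star)^\trans w_1+6\kappa\tau^\star+15H\tau^\star+4\kappa H\epsbar,\\
V_1^{\pi^w}(s)&\ge r_1(s,a)+P_1\hat V_2^w(s,a)-5H\tau^\star-4\kappa H\epsbar\\
&\ge\phi(s,a)^\trans w_1-6\kappa\tau^\star-5H\tau^\star-4\kappa H\epsbar .
\end{align*}
Since $a$ is greedy for $w_1$ and $\tau^\star\le8H\epsbar$, the regret of this episode is at most $(160H^2+104\kappa H)\epsbar$. For $p\le d$ we have $D\le(2ed/p)^p$, so $\kappa\le\sqrt{4ed/p}\le3.3\sqrt{d/p}$. Also $\epsbar\le2\max\{\epsmis,\epstol\}$. The regret of the episode is therefore at most
\[
700\big(H^2+H\sqrt{d/p}\big)\max\{\epsmis,\epstol\}.
\]
By Claim \ref{clmDepth}, all other episodes together contribute at most $H\Gamma$.

\subsection{Complexity analysis}\label{appComp}

The definitions give $D\le d^p$, $\log(1/\lambda)=O(p\iota)$, $L=O(pD\iota)$, and $\log J=O(dH\iota)$. The second condition in \eqref{eqn} reads
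\[
n\ge18\beta^2H(\zeta\lambda)^{-2}\big(L\log(nJ+1)+\log(4/\delta)\big).
\]
Hence $\log n=O(p\iota)$ and $\log\Gamma=O(pdDH\iota^2)$.

Each copy stores its current candidate and test, which takes $O(dH\iota)$ bits. It stores $j_l$ and its running score in $O(p\iota)$ bits. It also stores the sums, over the current test, of the monomials of degree $2p$ in the first-step features. There are at most $D^2$ sums. Each is a multiple of $(\zeta/d)^{2p}$ of absolute value at most $n$, and so takes $O(p\iota)$ bits. Together with $j_l$, they determine $\Lambda_l$ exactly. The objects $\cC_l$, $\Sigma_l$, and $W_l$ are recomputed in each episode. Multiplying by $L$ gives the space bound.

Finally, each of the at most $L$ levels visited in an episode needs one determinant maximization, one eigendecomposition, and one pass over $\A$. Each step of the episode needs $O(d|\A|)$ operations to act and to compute its score. \qed

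\section{Proofs of propositions}\label{appProps}

\subsection{Proposition \ref{propSecret} proof}

We use the grid, scores, and candidate order of Section \ref{secAlg}, and the results of Appendix \ref{appBackup}. We choose $n$ and $y$ afresh. Let
\[
Q=|\cW||\cT|,\quad\xi=\frac{\zeta^2}{4|\cW|},\quad E=\lceil Q^2/\xi\rceil,\quad\delta'=\xi/E,\quad y=\beta\sqrt{2nH\log(2/\delta')},
\]
where $n$ is the least positive integer with $2y\le\zeta\xi n$.

The learner works in rounds of $E$ epochs, each of $n$ episodes, and begins each round with the first candidate. At the start of an epoch with candidate $(w,\tau)$, it draws $(u,t)$ uniformly from $\cW\times\cT$. In each episode, with probability $\zeta$ it plays $\pi^v$ for a fresh uniform $v\in\cW$, and otherwise it plays $\pi^w$. At the end of the epoch, it \emph{rejects} the candidate if $t\ge\tau$ and the total score for $(w,u,t)$ exceeds $y$. It then moves to the next candidate, if there is one. The indices, counters, and score take $O(dH\log\frac{2dH}{\epstol})$ bits.

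The draw $(u,t)$ affects neither the actions nor the initial states during its epoch. Given the past, it is therefore independent of the trajectories of that epoch.

Fix a round and condition on everything before it. Call an epoch \emph{valid} if $(w^\star,\tau^\star)$ has not been rejected earlier in the round. A valid epoch has $\tau\le\tau^\star$. By Claim \ref{clmDrift}(i) and the Azuma--Hoeffding inequality, all epochs are valid except with probability $E\delta'=\xi$.

Call a valid epoch \emph{poor} if more than $\xi n$ of its episodes meet a $w$-bad triple. By Claim \ref{clmDrift}(ii) and $\zeta\xi n\ge2y$, the probability that an epoch is poor and yet has total score at most $y$ for $(w,T(w),\tau^\star)$ is at most $\delta'$. Independently of the trajectories, $(u,t)=(T(w),\tau^\star)$ with probability $1/Q$. So for each epoch,
\[
\P(\text{valid and rejects})\ge\big(\P(\text{poor})-\delta'\big)/Q .
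\]
At most $Q$ valid epochs reject, so the expected number of poor epochs is at most $Q^2+E\delta'\le2\xi E$. Adding the contributions of invalid, poor, and remaining epochs, the expected fraction of episodes in the round that meet a bad triple for their current $w$ is at most $4\xi=\zeta^2/|\cW|$.

An episode with initial state $s$ meets a $w$-bad triple with conditional probability at least $(\zeta/|\cW|)\max_vg_1^{w,v}(s)$. So the average of $\max_vg_1^{w,v}(s)$ over the round has mean at most $\zeta$. By Lemma \ref{lemValue} at step $1$,
\[
V_1^\star(s)-V_1^{\pi^w}(s)\le20H\tau^\star+2H\max_vg_1^{w,v}(s).
\]
Including the random policies, the expected average regret in the round is at most
\[
20H\tau^\star+3H\zeta\le163H^2\epsbar\le330H^2\max\{\epsmis,\epstol\}.
\]
Rounds have fixed length and bounded regret. The strong law for bounded martingale differences completes the proof. \qed

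\subsection{Proposition \ref{propShort} proof}

Let $N=2K$, and take $\eta$ and $u_1,\dots,u_N$ from Claim \ref{clmJL}. Consider the survival MDP with one live state, actions $[N]$, correct actions $b_1,\dots,b_H$, and $\rho=\min\{1/H,\epsmis/\eta\}/2$. Every episode starts at the live state. Define
\begin{gather*}
\phi(1,a)=(e_1+u_a)/\sqrt2,\qquad\phi(0,a)=e_2,\\
\theta_h=\mu_h(\{1\})=\sqrt2\big((1-\rho)e_1+\rho u_{b_h}\big),\qquad\mu_h(\{0\})=\sqrt2\rho(e_1-u_{b_h})+e_2 .
\end{gather*}
The vectors in the second line have norm at most $\sqrt2$, and the model errors are at most $2\rho\eta\le\epsmis$. So Assumption \ref{ass} holds.

Draw $b_1,\dots,b_H$ independently and uniformly, and fix $h$. Until the learner first selects a policy with $\pi_h(1)=b_h$, its interaction can be coupled exactly with the one in which every action at step $h$ is incorrect. In the latter, it selects at most $K$ values of $\pi_h(1)$ in $K$ episodes, independently of $b_h$. So it selects $b_h$ within $K$ episodes with probability at most $1/2$. Hence $\E f_h\ge1/2$ in each of these episodes, and \eqref{eqSurv} gives $\E R(K)\ge K\rho H^2/8$. Some choice of $b_1,\dots,b_H$ attains this bound. \qed

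\end{document}
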